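# A Short Proof of a Corrected Soundness Theorem for Symbolic Core Racket

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tobin-Hochstadt and Van Horn's Symbolic Core Racket runs higher-order programs whose missing modules are known only by their contracts. Its soundness theorem says that such a run predicts the behavior of every completion of the program. We show that the theorem is false as printed in the preprint, and give a short proof of a corrected one.

The corrected theorem covers the whole language. It concerns actual executions of the completed program, and it reads a refinement on a result as a check that the result passes. It assumes that the proof system used to skip checks is sound, and we repair the printed proof system so that it is. The proof is one induction, based on the invariant that an unknown value stands only for omitted code and for values already leaked to it.

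The proof uses the fact that the printed rules allow a missing module's contract to be checked as well as assumed. If contracts can only be assumed, soundness fails in general. We recover it when the assumed contracts have no dependent ranges or higher-order left conjuncts outside their domains.

## 1. Leaked values as an invariant

A verifier that sees only some modules of a higher-order program must account for what the others do with the functions they receive. Tobin-Hochstadt and Van Horn [1] do this by execution. An omitted module becomes an unknown value $\bullet$. Whatever is passed to $\bullet$ is handed to $\mathsf{havoc}$, a small program that repeatedly applies its argument to $\bullet$ or takes it apart. Their main result, Theorem 2, says that this predicts the program's value and every error for which a visible module can be blamed.

The difficulty is that real clients look nothing like $\mathsf{havoc}$. They keep functions, feed one to another, and interleave their stack frames with those of visible code. A proof that matches the two executions state by state must describe these mixed stacks.

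We instead fix the symbolic program and consider all values that reach $\mathsf{havoc}$ on *any* of its paths. Call a term *public* if it is built from omitted code and instances of these leaked values. Our invariant is that $\bullet$ *stands only for public values*. When omitted code calls a leaked function, the argument is public, so the call is an instance of one that $\mathsf{havoc}$ makes on some path. That path reports any error and leaks any result, which is therefore public again. Since the language is pure, the choice of path and the surrounding stack do not matter.

We do not prove the theorem exactly as printed, because it has counterexamples. After recalling the language (§2), we give these and state the corrected theorem (§3). We then prove it (§4), treat a stricter reading of the module rules (§5), and compare with earlier proofs (§6). All remarks about [1] refer to the arXiv preprint.

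**Contributions.**

1. We prove soundness for actual executions and any sound proof system, with refinements read as passed checks. The proof needs no relation between stacks, no normal form for clients, and no separate completeness lemma for $\mathsf{havoc}$.
2. We justify each of these qualifications by a counterexample, and repair the printed proof system.
3. We show that merely assuming the contracts of omitted modules is unsound, and identify a class of contracts for which it is sound.

## 2. Symbolic Core Racket

This section recalls the calculus of [1], whose monitors follow Findler and Felleisen [2].

### 2.1 Syntax

$$
\begin{array}{lcl}
E &::=& X \mid f^\ell \mid V \mid (E\,E)^\ell \mid (O\,\vec E)^\ell \mid \mathsf{if}\,E\,E\,E \mid \mu X.E \mid \mathsf{mon}^{\ell,\ell'}_h(C,E) \mid \mathsf{blame}^\ell_m\\
V,W &::=& U/\mathcal C\\
U &::=& n \mid \mathsf{tt} \mid \mathsf{ff} \mid \mathsf{empty} \mid \lambda X.E \mid (V,V) \mid \bullet\\
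C,D &::=& X \mid \mathsf{flat}(E) \mid C\mapsto\lambda X.D \mid \langle C,D\rangle \mid C\wedge D \mid C\vee D \mid \mu X.C\\
O &::=& \mathsf{add1} \mid {+} \mid {=} \mid \mathsf{cons} \mid \mathsf{car} \mid \mathsf{cdr} \mid o?\\
o? &::=& \mathsf{nat?} \mid \mathsf{bool?} \mid \mathsf{empty?} \mid \mathsf{cons?} \mid \mathsf{proc?} \mid \mathsf{false?}
\end{array}
$$

A value is a prevalue $U$ with a set $\mathcal C$ of contracts, its *refinements*. We omit empty sets and write $V\cdot C$ for adding $C$ to the set. A value is *abstract* if its prevalue is $\bullet$. We write $C\mapsto D$ when $X$ is not free in $D$, and $\mathsf{flat}(o?)$ for $\mathsf{flat}(\lambda x.(o?\,x))$.

A contract is *flat* if it has no function contract outside its predicates, and *higher-order* otherwise. The letters $F,G$ range over flat contracts. Recursive contracts are productive, and left disjuncts are flat, also after unrolling.

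A program is a list of modules $(\mathsf{module}\ f\ C\ V)$ and a main expression. A module is *opaque* if $V=\bullet$ and *concrete* otherwise. Programs are closed, use operations at the correct arity, and contain no monitors, blame, refinements, or other occurrences of $\bullet$. Each label $\ell$ names the enclosing module, or is $\dagger$ in the main expression. The extra label $\star$ is reserved for $\mathsf{havoc}$ and generated code.

### 2.2 Reductions

The semantics takes a *proof system* as a parameter. It says when a value *proves* or *refutes* a predicate $o?$ or a flat contract. On an abstract value, $o?$ *may be true* if it is proved or not refuted, and *may be false* if it is refuted or not proved. On other values the prevalue decides.

Reduction is closed under evaluation contexts $\mathcal E$, which are compositions of the *frames*

$$([\,]\,E),\qquad (V\,[\,]),\qquad (O\,\vec V\,[\,]\,\vec E),\qquad \mathsf{if}\,[\,]\,E\,E,\qquad \mathsf{mon}(C,[\,]).$$

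An *answer* $A$ is a value or a blame. A run that reaches $\mathcal E[\mathsf{blame}^\ell_m]$ has answer $\mathsf{blame}^\ell_m$.

**Basic rules.**

$$
\begin{array}{rcll}
((\lambda X.E)/\mathcal C\ \ V) &\to& [V/X]E\\
\mu X.E &\to& [\mu X.E/X]E\\
(V\,W)^\ell &\to& \mathsf{blame}^\ell_\Lambda & \text{if } \mathsf{proc?} \text{ may be false of } V\\
\mathsf{if}\,V\,E_1\,E_2 &\to& E_1 & \text{if } \mathsf{false?} \text{ may be false of } V\\
\mathsf{if}\,V\,E_1\,E_2 &\to& E_2 & \text{if } \mathsf{false?} \text{ may be true of } V
\end{array}
$$

**Operations.** The operation $\mathsf{cons}$ always builds a pair. Without abstract arguments, $(O\,\vec V)^\ell$ steps to its usual result, or to $\mathsf{blame}^\ell_\Lambda$ if there is none. With an abstract argument, the rules are as follows.

- A predicate yields $\mathsf{tt}$ if proved, $\mathsf{ff}$ if refuted, and $\bullet\cdot\mathsf{flat}(\mathsf{bool?})$ if neither.
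- The other operations require $\mathsf{nat?}$ or $\mathsf{cons?}$ of their arguments. They can yield $\mathsf{blame}^\ell_\Lambda$ if this may be false of some argument, and can succeed if it may be true of each.
- On success, $\mathsf{add1}$ and $+$ yield $\bullet\cdot\mathsf{flat}(\mathsf{nat?})$, and $=$ yields $\bullet\cdot\mathsf{flat}(\mathsf{bool?})$. The projections yield $\pi_i(\bullet/\mathcal C)=\bullet/\{C_i\mid\langle C_1,C_2\rangle\in\mathcal C\}$.

**Module references.** For a module $(\mathsf{module}\ f\ C\ V)$ and $\ell\ne f$:

$$
\begin{array}{lrcll}
(\text{self}) & f^f &\to& V\\
(\text{ref}) & f^\ell &\to& \mathsf{mon}^{f,\ell}_f(C,V)\\
(\text{assume}) & f^\ell &\to& \mathsf{mon}^{f,\ell}_f(C,\bullet\cdot C) & \text{if } V=\bullet
\end{array}
$$

As printed in [1], (ref) does not exclude $V=\bullet$, so it overlaps with (assume). We keep the overlap until §5.

**Contract checking.** Write $\mathsf{mon}$ for $\mathsf{mon}^{\ell,\ell'}_h$. In all but the first rule the monitored contract is higher-order.

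$$
\begin{array}{rcl}
\mathsf{mon}(F,V) &\to& \mathrm{test}(F,V,\mathsf{blame}^\ell_h)\\
\mathsf{mon}(F\vee D,V) &\to& \mathrm{test}(F,V,\mathsf{mon}(D,V))\\
\mathsf{mon}(C\wedge D,V) &\to& \mathsf{mon}(D,\mathsf{mon}(C,V))\\
\mathsf{mon}(\mu X.C,V) &\to& \mathsf{mon}([\mu X.C/X]C,V)\\
\mathsf{mon}(C\mapsto\lambda X.D,V) &\to& \lambda X.\mathsf{mon}(D,(V\ \mathsf{mon}^{\ell',\ell}_h(C,X)))\\
\mathsf{mon}(\langle C,D\rangle,V) &\to& (\mathsf{cons}\ \mathsf{mon}(C,\mathsf{car}\,V')\ \mathsf{mon}(D,\mathsf{cdr}\,V'))
\end{array}
$$

Here $V'=V\cdot\mathsf{flat}(\mathsf{cons?})$. The last two rules require that $\mathsf{proc?}$, respectively $\mathsf{cons?}$, may be true of $V$. If it may be false, the monitor can step to $\mathsf{blame}^\ell_h$.

The term $\mathrm{test}(F,V,E)$ is

- $V\cdot F$ if $V$ proves $F$ (just $V$ in the disjunction rule);
- $E$ if $V$ refutes $F$;
- $\mathsf{if}\ (\mathrm{FC}(F)\,V)\ (V\cdot F)\ E$ if neither holds.

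Flat contracts are compiled to predicates by

$$
\begin{aligned}
&\mathrm{FC}(\mathsf{flat}(E))=E,\qquad \mathrm{FC}(X)=X,\qquad \mathrm{FC}(\mu X.F)=\mu X.\mathrm{FC}(F),\\
&\mathrm{FC}(F\wedge G)=\lambda y.\,\mathsf{if}\ (\mathrm{FC}(F)\,y)\ (\mathrm{FC}(G)\,y)\ \mathsf{ff},\\
&\mathrm{FC}(F\vee G)=\lambda y.\,\mathsf{if}\ (\mathrm{FC}(F)\,y)\ \mathsf{tt}\ (\mathrm{FC}(G)\,y),\\
&\mathrm{FC}(\langle F,G\rangle)=\lambda y.\,\mathsf{if}\ (\mathsf{cons?}\,y)\ \big(\mathsf{if}\ (\mathrm{FC}(F)\,(\mathsf{car}\,y))\ (\mathrm{FC}(G)\,(\mathsf{cdr}\,y))\ \mathsf{ff}\big)\ \mathsf{ff}.
\end{aligned}
$$

Generated calls of predicates carry the label $h$. Other generated calls and operations carry $\star$.

**Applying abstract values.** If $\mathsf{proc?}$ may be true of $\bullet/\mathcal C$, both of these steps are possible:

$$(\bullet/\mathcal C\ \ V)\to\bullet/\{[V/X]D\mid (C\mapsto\lambda X.D)\in\mathcal C\},\qquad (\bullet/\mathcal C\ \ V)\to(\mathsf{havoc}\ V).$$

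Here

$$\mathsf{havoc}=\mu y.\lambda x.\,\mathrm{amb}\{\,y\,(x\,\bullet),\ y\,(\mathsf{car}\,x),\ y\,(\mathsf{cdr}\,x)\,\},$$

and $\mathrm{amb}$ chooses among its arguments by nested conditionals on $\bullet$. There are also optional steps that split a disjunction or unroll a recursive contract among the refinements of an abstract value. We never need them.

### 2.3 Evaluation

For a program $Q$ with main expression $E_Q$, the set $\mathit{eval}(Q)$ consists of all terms reachable from

$$\mathrm{amb}\big(\{\mathsf{tt}\}\cup\{(\mathsf{havoc}\ f^\star)\mid f\text{ concrete}\}\big)\,;\ E_Q,$$

where $E;E'$ abbreviates $((\lambda x.E')\,E)$ with $x$ fresh.

We have settled a few points that [1] leaves open or misprints. Undecided tests allow both outcomes, as its prose requires, also for each argument of a binary operation. Primitive errors have subscript $\Lambda$, and the connectives in $\mathrm{FC}$ short-circuit. Abstract application substitutes the argument into the range, where [1] prints the operator. We have supplied $\pi_i$ and the labels of generated code.

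## 3. Approximation and soundness

Theorem 2 of [1] asserts that if $Q$ approximates $P$, then every answer in $\mathit{eval}(P)$ is approximated by one in $\mathit{eval}(Q)$. In particular, blame of a concrete module of $Q$ must reappear. Blame of an opaque module is approximated by every term.

### 3.1 Counterexamples

Put $\mathsf{any}=\mathsf{flat}(\lambda z.\mathsf{tt})$, $\mathsf{nat}=\mathsf{flat}(\mathsf{nat?})$ and $\mathsf{bool}=\mathsf{flat}(\mathsf{bool?})$. In each example, $Q$ is $P$ with the module $g$ made opaque. The printed proof system is recalled in Appendix A.

**Example 1: two unknowns need not be equal.** The printed system lets a value prove each of its refinements. Put $F_X=\mathsf{flat}(\lambda z.X)$, and let $f$ have body $\lambda x.\lambda r.\lambda y.r$ and contract

$$\mathsf{any}\mapsto\lambda X.\big(F_X\mapsto(\mathsf{any}\mapsto\lambda Y.F_Y)\big).$$

Let $g$ have contract $\mathsf{any}$ and body $\lambda u.(((f\ \mathsf{tt})\ 0)\ \mathsf{ff})$. The main expression $(g\ 0)$ blames $f$ in $P$.

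In $Q$ only $\mathsf{havoc}$ calls $f$, so both $X$ and $Y$ are $\bullet$. The argument $r$ acquires the refinement $F_\bullet$, and the final check of $F_\bullet$ is skipped. Thus $f$ is never blamed, and a faulty module is verified.

**Example 2: conjuncts are ordered.** The printed system refutes a conjunction if it refutes either conjunct. Let $f$ be $\lambda x.x$ with contract $\mathsf{any}\mapsto(\mathsf{flat}(\lambda z.\mu X.X)\wedge\mathsf{nat})$. Let $g$ be $\lambda u.(f\ \mathsf{tt})$ with contract $\mathsf{any}$. In $P$, the main expression $(g\ 0)$ blames $f$ by refutation. In $Q$ the check is undecided, so it is run, and it diverges.

**Example 3: spurious errors need not persist.** Let $f$ be $\lambda x.(\mathsf{add1}\ (g\ x))$ with contract $(\mathsf{nat}\wedge\mathsf{bool})\mapsto\mathsf{any}$. Let $g$ be $\lambda x.x$ with contract $\mathsf{any}\mapsto\mathsf{nat}$, and let the main expression be $0$.

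In $\mathit{eval}(P)$, the $\bullet$ supplied by $\mathsf{havoc}$ passes the unsatisfiable domain check. It then both proves and refutes $\mathsf{nat?}$, so it passes through $g$ and makes $\mathsf{add1}$ blame $f$. In $Q$, the call of $g$ can return only $\bullet\cdot\mathsf{nat}$, and $f$ is never blamed. The same happens if the $\bullet$ comes from a module left opaque in $P$. This example survives our repair of the proof system, so the theorem cannot cover all *symbolic* runs of $P$.

**Example 4: true refinements need not be provable.** Let $g$ be $(0,0)$ with contract $\langle\mathsf{any},\mathsf{any}\rangle$. The main expression $(\mathsf{car}\ g)$ returns $0$ in $P$. With the natural $\pi_1$ above, its only value in $Q$ is $\bullet\cdot\mathsf{any}$. The approximation relation of [1] requires $0$ to *prove* $\mathsf{any}$, which it does not, although it passes the check.

### 3.2 Approximation

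Fix a program $Q$ and an *instantiation* $P$: a program without opaque modules, obtained from $Q$ by supplying the missing bodies. From now on, "opaque" and "concrete" refer to $Q$. The names of opaque modules and $\star$ are the *untrusted* labels.

A term is *plain* if it has no $\bullet$ and no refinements. *Plain reduction* uses the rules of §2.2 and the modules of $P$, but records no refinements and runs every test. This is the ordinary, deterministic semantics of contracts. Write $E\Downarrow A$ if it takes $E$ to the answer $A$. A value $V$ *passes* $F$ if $(\mathrm{FC}(F)\,V)$ evaluates to a value other than $\mathsf{ff}$, and *fails* $F$ if it evaluates to $\mathsf{ff}$.

Let $S$ be a set of closed plain values. For terms and contracts, write $E\sqsubseteq_S\hat E$ if the plain $E$ is obtained from $\hat E$ as follows.

1. Replace each $\bullet$, independently, by a member of $S$.
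2. Replace each superscript $\star$ on a monitor or blame by an untrusted label.
3. Delete all refinements, each of which must be *true*. That is, if $\hat V$ becomes $V$ and has a refinement $\hat F$, then $\hat V$ is closed, $\hat F$ is flat, and $V$ passes some $F\sqsubseteq\hat F$.

Here $\sqsubseteq$ means $\sqsubseteq_S$ with $S$ the set of all closed plain values. The definition is by recursion on the right-hand side. Clause 3 is the reading of refinements called for by Example 4.

Related terms have the same outer form and related parts, except where the right one is an abstract value. Members of $S$ and refined values are closed, so $\sqsubseteq_S$ is preserved by substituting related closed terms or contracts. It is also preserved by $\mathrm{FC}$.

### 3.3 Proof system

A proof system is *sound* if, for all such $P$ and $Q$ and all closed $V\sqsubseteq\hat V$ and $F\sqsubseteq\hat F$:

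- **(S1)** if $\hat V$ proves (refutes) $o?$, then $o?$ is true (false) of $V$;
- **(S2)** if $\hat V$ proves (refutes) $\hat F$, then $V$ passes (fails) $F$.

By (S1), the actual outcome of a predicate on $V$ is always a possible outcome on $\hat V$.

The *repaired* proof system is the printed one with two restrictions, which answer Examples 1 and 2. A refinement is proved by membership only if it contains no $\bullet$. A conjunction or pair contract is refuted through its second part only if its first part is proved.

**Lemma 1.** *The repaired proof system is sound.*

**Lemma 2.** *Assume a sound proof system. If the main expression reaches an answer in $P$ by the rules of §2.2, then plain reduction reaches the same answer with its refinements deleted.*

Both are routine inductions, given in Appendix B. By Lemma 2, the next theorem applies whichever semantics is used to run $P$.

### 3.4 Soundness

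**Theorem 1 (Soundness, corrected).** *Assume a sound proof system and the rules of §2.2. Let $P$ be an instantiation of $Q$, and suppose $E_Q\Downarrow A$ in $P$.*

1. *If $A$ is a value, then $A\sqsubseteq\hat V$ for some value $\hat V\in\mathit{eval}(Q)$.*
2. *If $A=\mathsf{blame}^\ell_m$, where $\ell$ is a concrete module or $\dagger$, then $\mathcal E[A]\in\mathit{eval}(Q)$ for some $\mathcal E$.*

As in [1], blame of an opaque module imposes no constraint. Unlike [1], we also predict blame of the main expression.

**Corollary 1.** *Under the same assumptions, if no term in $\mathit{eval}(Q)$ is an answer blaming the concrete module $f$, then no instantiation of $Q$ blames $f$ when run.*

## 4. Soundness via leaked values

In this section, hatted terms reduce symbolically in $Q$, and unhatted terms reduce plainly in $P$.

### 4.1 Live and leaked terms

Call $\hat E$ *live* if $\mathcal E[\hat E]\in\mathit{eval}(Q)$ for some $\mathcal E$. Let $H$ be the $\lambda$-abstraction to which $\mathsf{havoc}$ unrolls, and call $\hat E$ *leaked* if $(H\ \hat E)$ is live. Since $(H\ [\,])$ is a frame, the rules give these facts directly.

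- **(L1)** Leaked terms are live. Both properties are preserved by reduction. If a frame around $\hat E$ is live, so is $\hat E$.
- **(L2)** $E_Q\in\mathit{eval}(Q)$, and $f^\star$ is leaked for each concrete $f$.
- **(L3)** If $\hat V$ is leaked, so are $(\hat V\ \bullet)$, $(\mathsf{car}\ \hat V)$ and $(\mathsf{cdr}\ \hat V)$.
- **(L4)** If $(\bullet/\mathcal C\ \ \hat W)$ is live and $\mathsf{proc?}$ may be true of the operator, then $\hat W$ is leaked.

We use nothing else about $\mathsf{havoc}$.

### 4.2 Public terms

Write $\preceq$ for $\sqsubseteq_S$ where $S$ is the set of closed public values. The *public* plain terms and contracts are generated by two rules.

- **(P1)** A term or contract is public if its immediate parts are public and the labels at its root are untrusted. The name $f$ in $f^\ell$ and the subscript of a blame do not count as labels here.
- **(P2)** A closed function $V$ is public if $V\preceq\hat V$ for a leaked $\hat V$ whose prevalue is a $\lambda$-abstraction.

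This is an ordinary inductive definition, because $\sqsubseteq_S$ is monotone in $S$. Variables and constants are public by (P1), as are the contracts and supplied bodies of opaque modules. Rule (P2) concerns only closed terms, so substituting closed public terms or contracts into public ones preserves publicity. For a closed value $V$, the statement $V\preceq\bullet$ says exactly that $V$ is public.

**Lemma 3.** *If $V\preceq\hat V$ and $\hat V$ is leaked, then $V$ is public.*

*Proof.* Induct on $\hat V$. Abstract values are covered by the definition of $\preceq$, constants by (P1), and functions by (P2). The components of a leaked pair are leaked by (L3) and (L1), so the induction hypothesis and (P1) cover pairs. ∎

**Lemma 4.** *If $(O\,\vec V)^\ell$ steps to $A$ and $(O\,\vec V)^\ell\preceq\hat E$, then $\hat E\to\hat A$ for some $\hat A$ with $A\preceq\hat A$.*

*Proof.* This is immediate for $\mathsf{cons}$, and when no argument is abstract. Otherwise (S1) lets $\hat E$ succeed or fail as the plain operation does, and makes any definite answer to a predicate correct.

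It remains to check abstract results. Numbers and booleans are public and pass $\mathsf{flat}(\mathsf{nat?})$ and $\mathsf{flat}(\mathsf{bool?})$, respectively. If $(V_1,V_2)\preceq\bullet/\mathcal C$, the pair is public by (P1), so each $V_i$ is public. Whenever the pair passes $\langle F_1,F_2\rangle$, each $V_i$ passes $F_i$. Hence $V_i\preceq\pi_i(\bullet/\mathcal C)$. ∎

### 4.3 The induction

Call $\mathsf{blame}^\ell_m$ *covered* if $\ell$ is untrusted or this blame is live.

**Lemma 5.** *Let $E$ be a closed plain term with $E\Downarrow A$.*

- *(a) If $E$ is public, then $A$ is a covered blame or a public value.*
- *(b) If $E\preceq\hat E$ and $\hat E$ is live, then $A$ is a covered blame, or $\hat E\to^*\hat V$ for a value $\hat V$ with $A\preceq\hat V$.*

*Proof.* Induct on the number of steps from $E$ to its answer, and then on the size of $E$. At each stage prove (a) before (b).

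The hypothesis applies to any term in evaluation position strictly inside $E$, and to any term in evaluation position after at least one step. If it yields a covered blame for such a term, that blame is $A$ and we are done. So when we apply it to a subterm, we discuss only the case of a value.

**Answers.** If $E$ is a value, both parts are immediate. A public blame has an untrusted label. A blame related to a live term either equals that term or has an untrusted label.

**Frames.** Suppose $E$ is a frame around a non-value $E_0$. In (a), $E_0$ is public, so its value is public by induction. In (b), $\hat E$ is a frame around a live $\hat E_0$ with $E_0\preceq\hat E_0$, so the two reduce to related values. Putting the values back preserves the assumptions of the lemma. At least one step has been taken, so induction finishes the case.

Otherwise $E$ is a redex. Let $E'$ be the term it steps to.

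**Redexes, part (a).**

- *$E=f^\ell$ with $f$ concrete.* The label $\ell$ is untrusted, so
$$E'=\mathsf{mon}^{f,\ell}_f(C,V)\preceq\mathsf{mon}^{f,\star}_f(C,V).$$
The right side is leaked by (L2) and (L1).

- *$E=((\lambda X.B)\ W)$ with the operator public by (P2).* There is a leaked $(\lambda X.\hat B)/\mathcal C$ with $B\preceq\hat B$. The argument is public, so $W\preceq\bullet$ and
$$E'=[W/X]B\preceq[\bullet/X]\hat B.$$
The right side is leaked by (L3) and (L1).

In both cases apply (b) to $E'$. Either $A$ is a covered blame, or $A\preceq\hat V$ with $\hat V$ leaked by (L1). In the latter case $A$ is public by Lemma 3.

In every other case $E'$ is public, and (a) applies to it. Indeed, a reference to an opaque module produces that module's own code, possibly under a monitor with untrusted labels. The remaining rules build $E'$ from public parts of $E$, constants and untrusted labels. None of them opens a function that is public only by (P2).

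**Redexes, part (b).** Here $\hat E$ has the same form as $E$, with related parts.

- *$E=(V\,W)^\ell$ with $V$ a function, and $\hat E=(\bullet/\mathcal C\ \ \hat W)^\ell$.* The operator $V$ is public by the definition of $\preceq$. By (S1) and (L4), $\hat W$ is leaked, so $W$ is public by Lemma 3. Thus $(V\,W)^\star$ is public. It has the same size as $E$ and steps to the same term. By (a), $A$ is a covered blame or $A\preceq\bullet$. Finally $\hat E\to\bullet$, because $\mathcal C$ contains no function contract.

- *$E$ is a monitor that performs a test.* Then $E'=\mathsf{if}\ (\mathrm{FC}(F)\,V)\ V\ E_1$ and $\hat E\to\mathrm{test}(\hat F,\hat V,\hat E_1)$, with corresponding parts related.

  We claim that $\hat E$ can reach the branch that $E'$ takes. If $\hat V$ proves or refutes $\hat F$, this is (S2). Otherwise apply (b) to $(\mathrm{FC}(F)\,V)\preceq(\mathrm{FC}(\hat F)\,\hat V)$, and then (S1) to the two results.

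  In the first branch $V$ passes $F$, so $A=V$ is related to both $\hat V$ and $\hat V\cdot\hat F$. In the second branch, apply (b) to $E_1\preceq\hat E_1$.

- *All other redexes.* Here $\hat E$ can step by the same rule to some $\hat E'$ with $E'\preceq\hat E'$, and (b) applies to $E'$. Side conditions transfer by (S1), substitution preserves $\preceq$, and Lemma 4 covers operations. The pair monitor adds the refinement $\mathsf{flat}(\mathsf{cons?})$, which is true because the plain value is a pair. Module references use (self) or (ref). For a concrete module the results are identical. For an opaque module they differ only in the body $V$, and $V\preceq\bullet$ because $V$ is public. ∎

*Proof of Theorem 1.* We have $E_Q\preceq E_Q$, and $E_Q\in\mathit{eval}(Q)$ by (L2). Apply Lemma 5(b). Any value reached from $E_Q$ lies in $\mathit{eval}(Q)$, and $\preceq$ is contained in $\sqsubseteq$. A covered blame of a concrete module or of $\dagger$ is live. ∎

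## 5. Assuming the contracts of opaque modules

The proof above uses (ref) for opaque modules. The proof in [1] uses (assume), and its authors may have intended that to be the only rule for external references to them. Under that reading soundness fails, even with the repaired proof system.

**Example 5.** Let the opaque module $g$ have the contract

$$(\mathsf{nat}\mapsto\mathsf{any})\mapsto\lambda X.\big(\mathsf{flat}(\lambda r.\,\mathsf{if}\ (\mathsf{nat?}\,r)\ \mathsf{tt}\ (X\ \mathsf{tt}))\wedge\mathsf{nat}\big).$$

Let $f$ be $\lambda u.(g\ (\lambda x.\mathsf{add1}\ x))$ with contract $\mathsf{any}$, and run $(f\ 0)$. If $g$ is instantiated by $\lambda k.\mathsf{tt}$, the range predicate applies the unmonitored argument to $\mathsf{tt}$, and $f$ is blamed.

With (assume) alone, the symbolic result already proves $\mathsf{nat?}$, so the predicate never makes this call. Meanwhile $\mathsf{havoc}$ receives only the monitored argument, which admits only numbers. So $f$ is never blamed.

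Assumption is sound for many contracts, however. Define the *tame* contracts by

$$T::=F\mid X\mid C\mapsto T\mid\langle T,T\rangle\mid F\vee T\mid F\wedge T\mid\mu X.T,$$

where $F$ is closed and flat, the domain $C$ is arbitrary, and the range does not depend on the argument.

**Theorem 2.** *Use the repaired proof system, and withhold (ref) from any opaque modules whose contracts are tame. Then Theorem 1(2) and Corollary 1 still hold. Theorem 1(1) holds with $\sqsubseteq$ enlarged by clauses (T1)–(T3) of Appendix B, which describe assumed contracts.*

The contracts of concrete modules are unrestricted. The proof, in Appendix B, adds two cases to Lemma 5.

## 6. Related work

**Higher-order symbolic execution.** The calculus, $\mathsf{havoc}$, and the intended theorem are due to Tobin-Hochstadt and Van Horn [1]. Their proof extends approximation to evaluation contexts and proves a stepwise simulation, dividing cases by whether the contexts match. A separate lemma shows that $\mathsf{havoc}$ is complete, by asserting that any client causing blame can be reduced to a chain of applications and projections. The two displayed cases of Lemma 5(a) replace that reduction. Our substitution property and Lemma 4 correspond to their auxiliary lemmas.

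**Soft contract verification.** Nguyễn, Tobin-Hochstadt and Van Horn [3, 4] revise the calculus so that unknown values have heap addresses. Such names can distinguish the two unknowns that Example 1 confuses.

The closest proof to ours is that of Nguyễn, Gilray, Tobin-Hochstadt and Van Horn [5]. Their semantics tracks leaked values, and their approximation distinguishes instantiated code from visible code. We use both ideas. Their simulation relates machine states, and has a non-structural case in which an opaque application stands for frames of instantiated code. We define the leaked set once, over all paths, and let the induction change paths at a call. This removes that case and all bookkeeping about when a value leaked. Their proof handles mutable state and is mechanized in Lean. Ours relies on purity and is not mechanized.

**Game semantics.** Lin and Tzevelekos [6] analyze open, typed, stateful libraries through a trace semantics. They prove completeness as well as soundness, using compositionality, definability and a bisimulation. We prove only that errors are not missed, and need no trace semantics.

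**Robust safety and escape analysis.** Public terms adapt a standard idea from security: all untrusted code satisfies one predicate, as does everything given to it. It appears in the type systems of Abadi [7] and of Gordon and Jeffrey [8], and in the low-integrity values of Swasey, Garg and Dreyer [9]. A global set of escaped procedures appears in Shivers's flow analysis [10]. Our step is to generate this predicate from the reachable terms of the symbolic semantics itself.

## 7. Conclusion

Given a sound proof system, Symbolic Core Racket predicts the actual executions of every instantiation, as long as opaque contracts can be checked. With the repaired proof system, tame contracts may be assumed instead. In both cases the reason is that omitted code holds only its own values and instances of leaked ones, and $\mathsf{havoc}$ calls every leaked function on an argument that stands for all of these.

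## A. Auxiliary definitions

This is the proof system of [1], with our additions in **bold**. We omit the rule for refuting a function contract, which reduction never consults. On a literal pair, $\pi_i$ selects a component.

*Contracts and predicates.*

- $\mathsf{flat}(o?)$ proves $o?$, and $\mathsf{flat}(\mathsf{false?})$ proves $\mathsf{bool?}$.
- $\mathsf{flat}(o?)$ refutes every other predicate, unless the two are $\mathsf{false?}$ and $\mathsf{bool?}$.
- A pair contract proves $\mathsf{cons?}$, and a function contract proves $\mathsf{proc?}$. Each refutes the other predicates.
- A disjunction proves or refutes what both parts do, and a conjunction what either part does. A recursive contract refutes what its unrolling does.

*Values and predicates.* A non-abstract value proves or refutes a predicate according to its prevalue. Every value also proves or refutes what any of its refinements does.

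*Values and flat contracts.*

1. $V$ proves $F$ if $F$ is one of its refinements **and contains no $\bullet$**.
2. $V$ proves (refutes) $\mathsf{flat}(o?)$ if it proves (refutes) $o?$. If $V$ proves $\mathsf{proc?}$, it refutes $\mathsf{flat}(o?)$ for $o?\in\{\mathsf{cons?},\mathsf{nat?},\mathsf{false?},\mathsf{bool?}\}$.
3. $V$ refutes $F\vee G$ if it refutes both, and refutes $\mu X.F$ if it refutes the unrolling.
4. $V$ refutes $F\wedge G$ if it refutes $F$, or if it refutes $G$ **and proves $F$**.
5. $V$ refutes $\langle F,G\rangle$ if it refutes $\mathsf{cons?}$, or if $\pi_1V$ refutes $F$, or if $\pi_2V$ refutes $G$ **and $\pi_1V$ proves $F$**.

## B. Proofs

*Proof of Lemma 1.* The definition of $\mathrm{FC}$ gives these facts about plain values.

- A value that passes a conjunction passes both parts, and one that passes a disjunction passes some part.
- A value that passes a pair contract is a pair whose components pass the parts.
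- A recursive contract is passed or failed exactly when its unrolling is.

Induction on the rules for contracts and predicates now shows that if $V$ passes some $F\sqsubseteq\hat F$, then every predicate proved (refuted) by $\hat F$ is true (false) of $V$. The refinements of $\hat V$ are true whenever $V\sqsubseteq\hat V$, so (S1) follows.

For (S2), induct on rules 1–5. In rule 1, $V$ passes some $F'\sqsubseteq\hat F$. Since $\hat F$ has no $\bullet$, the contracts $F$ and $F'$ differ only in superscripts on monitors and blame. These do not affect control flow, so $V$ passes $F$.

Rule 2 follows from (S1). In rules 3 and 4, the hypothesis gives the outcome of each test in the order in which it is run, and the result is $\mathsf{ff}$. In rule 5, a non-pair fails at once. If $V=(V_1,V_2)$, then $\hat V$ does not refute $\mathsf{cons?}$ by (S1), and $V_i\sqsubseteq\pi_i\hat V$ by the second fact. The argument for rule 4 then applies. ∎

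*Proof of Lemma 2.* Write $|\hat E|$ for $\hat E$ with refinements deleted. We show that if $\hat E$ is closed and has no $\bullet$, $|\hat E|\sqsubseteq\hat E$, and $\hat E$ reaches $\hat A$ in $P$, then $|\hat E|\Downarrow|\hat A|$ and $|\hat A|\sqsubseteq\hat A$.

Induct on the number of steps, then on size. Answers are immediate. For a frame around a non-value, apply the hypothesis to the subterm and then, if it returns, to the refilled frame.

Consider a redex. There are no abstract values, so operations and side conditions are exact. A step other than a test therefore erases to a plain step. The only refinement it can add is $\mathsf{flat}(\mathsf{cons?})$ on a pair, which is true. A test takes the same branch as the plain test, by (S2) if it is skipped and by the hypothesis if it is run. It adds a refinement only when the plain test passes. In each case the hypothesis applies to the rest of the run. ∎

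*Proof of Theorem 2.* Below, $T$ ranges over closed, plain, tame contracts whose labels are all untrusted. Say that $V$ *passes* $T$ if $\mathsf{mon}(T,V)$ evaluates to a value. This does not depend on the monitor's labels, and for flat $T$ it agrees with the earlier definition.

Enlarge $\sqsubseteq_S$ by three clauses. In them, $g$ is opaque and $W\in S$. The monitors are $\mathsf{mon}^{g,\ell}_g$ on the left and $\mathsf{mon}^{g,\hat\ell}_g$ on the right, with labels related as in §3.2.

- **(T1)** A higher-order refinement $T$ whose outer form is $\vee$, $\wedge$ or $\mu$ counts as true if the value passes $T$.
- **(T2)** $\mathsf{mon}(T,W)\sqsubseteq_S\mathsf{mon}(T,\bullet\cdot T)$.
- **(T3)** $\mathsf{mon}(T,(W\ E_0))\sqsubseteq_S\mathsf{mon}(T,((\bullet\cdot(C\mapsto T))\ \hat E_0))$ if $W$ is a function and $E_0\sqsubseteq_S\hat E_0$.

Define public terms and $\preceq$ from the enlarged relation. It is still preserved by substitution and $\mathrm{FC}$.

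Lemma 1 remains valid. A value passing $F\wedge T$ passes both parts, because the flat check returns it unchanged. A value passing a disjunction passes one part, and one passing a recursive contract passes its unrolling. Only functions and pairs pass function and pair contracts, respectively. This gives (S1). The argument for (S2) is unchanged, since (T2) and (T3) do not apply to contracts without $\bullet$.

Refinements allowed by (T1) are ignored by $\pi_i$ and by abstract application. So Lemmas 3 and 4 and the existing cases of Lemma 5 stand, except that a reference for which (ref) is withheld now uses (assume) and (T2). Part (b) has two new cases.

**$E\preceq\hat E$ by (T3).** By induction, $E_0$ yields a covered blame, or the two arguments reach values $V_0\preceq\hat V_0$. In the latter case $\hat V_0$ is leaked by (L4), so $V_0$ is public. By (a), $(W\ V_0)^\star$ yields a covered blame or a public value $W'$. If it yields $W'$, then $E$ reduces to $\mathsf{mon}(T,W')$ and $\hat E$ to $\mathsf{mon}(T,\bullet\cdot T)$. These are related by (T2), and induction applies.

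**$E\preceq\hat E$ by (T2).** Suppose first that $A$ is a blame. By tameness, the run of $E$ only unfolds monitors with positive party $g$, tests $W$ and its components, and builds wrappers that it returns or collects into pairs. It never calls such a wrapper or passes one to a predicate. The negative label $\ell$ therefore plays no role. Replacing it by $\star$ gives a public term with the same size, number of steps and answer. By (a), $A$ is covered.

Suppose now that $A$ is a value, so that $W$ passes $T$.

- If $T$ is flat, then $\bullet\cdot T$ proves $T$. Hence $\hat E\to\bullet\cdot T$ and $A=W\preceq\bullet\cdot T$.
- If $T$ is a function contract, both sides step to wrappers, whose bodies are related by (T3).
- If $T=\langle T_1,T_2\rangle$ is higher-order, then $W=(W_1,W_2)$ with public components. For $i=1,2$ in turn, the two sides reach $\mathsf{mon}(T_i,W_i)$ and $\mathsf{mon}(T_i,\bullet\cdot T_i)$ in evaluation position. Induction with (T2) gives related values, and hence related pairs.
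- Otherwise $W\preceq\bullet\cdot T$ by (T1), and the existing monitor cases of Lemma 5 apply.

This proves Lemma 5 for the restricted rules, and the theorem follows as in §4.3. ∎
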